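# One Context-Integrated Transformer Is Nearly Optimal for Auctions of Every Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks are now a standard tool for searching for revenue-optimal multi-item auctions. Some have a number of parameters that does not depend on the size of the auction. It has been unclear whether any fixed network can remain nearly optimal when the size and the priors change. We prove that one can.

Suppose that values are additive, lie in $[0,1]$ and are independent given public contexts, and that each bidder's expected value for all items together is at most $d$. For every $\epsilon$ we construct one transformer with $\mathrm{poly}(d/\epsilon)$ layers. Its revenue is within $\epsilon$ per item of the optimal dominant-strategy revenue, and its expected ex-post regret is at most $\epsilon$ per item. The same weights work for all numbers of bidders and items and for all such priors, with no symmetry or regularity assumption.

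The underlying fact is that nearly optimal auctions are local, which also gives a linear-time approximation scheme. In markets of bounded degree with values on a fixed grid, we obtain an exactly truthful, $(1-\epsilon)$-optimal auction from a constant number of past auctions.

## 1 Introduction

Myerson (1981) determined the revenue-optimal auction for one item. No comparable solution is known for several items. Dominant-strategy incentive compatibility (DSIC) is especially demanding, because it imposes constraints at each of exponentially many bid profiles.

Dütting et al. (2019) proposed to train a neural network for high revenue and low ex-post regret. Duan et al. (2022) gave bidders and items public contexts and introduced $\mathtt{CITransNet}$, which applies attention along the rows and columns of the bid matrix. Its parameters are shared by all bidder–item pairs, so a trained network can be run at other sizes. They call this *out-of-setting generalization*. The evidence is encouraging but mixed: their network trained with three bidders beats item-wise Myerson with up to five bidders and loses to it with six or seven.

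This approach rests on a premise about auctions themselves. A fixed number of exchanges of bounded-size messages between bidders and items must be enough to run a nearly optimal auction, however large and heterogeneous the market is. We prove this premise when each bidder's expected total value is bounded.

**Main Contributions.** Our main result (Theorem 2.3) is a single network that competes with every DSIC auction, at every size and for every such product prior. The priors enter only as context and do not affect the weights. The network uses the interaction layers of $\mathtt{CITransNet}$ with new input and output layers, and some change of this kind is necessary (Remark 3.2).

Each bidder's outcome depends only on a neighborhood of radius $\mathrm{poly}(d/\epsilon)$ in a sparse graph of bids and samples. For fixed $d$ and $\epsilon$, the auction therefore runs in time linear in the size of the bid matrix. The accuracy required of the estimated priors does not depend on the size either (Corollary 4.1). In bounded-degree markets with grid values, regret can be removed altogether (Theorem 4.2).

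The main obstacle is that incentive constraints are not local. A bidder who wants three items may pretend to want any other items in the market, and one profitable pretense is enough. We handle this with an *audit*. A report is rejected if, for some conceivable valuation on the reported items, it is a better deal than all of several random reports that cover that valuation's items. Truthful reports are rarely rejected, by exchangeability. The audit bounds the gain from every misreport by the gain from sampled misreports, which can be minimized locally.

Our results concern what the architecture can represent. The width we use is independent of the size but enormous, and we do not show that gradient training finds the weights.

**Further Related Work.** For many additive bidders with independent values, DSIC auctions achieving a constant fraction of the optimum are known (Yao, 2015; Cai et al., 2016). The closest approximation schemes are the following.

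- Daskalakis and Weinberg (2012) treat a constant number of items with identically distributed bidders, or a constant number of bidders with item-symmetric priors. Their scheme has an approximately DSIC version.
- Cai and Huang (2013) assume monotone hazard rates and bidders who are few or identically distributed.
- Cai et al. (2012) treat Bayesian incentives, in time polynomial in the number of bidder types.
- Lin et al. (2026) give an efficient scheme for one buyer. Their compression step uses the same bound on expected total value as we do.

Liu et al. (2026) solve the DSIC problem exactly for i.i.d. two-point values and prove #P-hardness when the support size is part of the input. Gonczarowski and Weinberg (2021) learn approximately DSIC auctions from a number of samples polynomial in the size. None of these works gives an efficient scheme against the DSIC optimum with unboundedly many heterogeneous bidders and items. Weinberg and Zhou (2020) show that *exactly* optimal auctions are not local, in a different sense of the word.

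Size-independent auction networks were also studied by Rahme et al. (2021), Ivanov et al. (2022) and Duan et al. (2023), whose evidence on transfer across sizes is experimental. Levin and Chandrasekaran (2026) and Tahmasebi and Weber (2026) study size generalization in learning problems without incentives.

We borrow several tools:

- the Frank–Wolfe method with an inexact oracle (Frank and Wolfe, 1956; Jaggi, 2013), and log-sum-exp smoothing (Nesterov, 2005);
- the rank argument of conformal prediction (Vovk et al., 2005);
- the simulation of discarded values inside a mechanism (Hart and Nisan, 2017);
- the simulation of local algorithms by networks (Loukas, 2020), and logarithmic scaling of attention logits (Chiang and Cholak, 2022).

Local algorithms for packing programs (Kuhn et al., 2006) and for other mechanism design problems (Hassidim et al., 2014) are precursors of our approach.

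**Organization.** Section 2 gives the model and the main theorem. Section 3 constructs the auction, Section 4 treats learning from data, and Section 5 concludes. The appendices contain the proofs.

## 2 Contextual Auction Design

### 2.1 Contextual Auction

There are $n$ additive bidders with public contexts $x_i$ and $m$ items with public contexts $y_j$. We condition on the contexts throughout, so they may be arbitrary. The values $v_{ij}\sim\mathcal D_{v_{ij}\mid x_i,y_j}$ are independent.

A mechanism maps bids $b$ to allocations $g_{ij}(b)\ge0$ with $\sum_i g_{ij}(b)\le1$ and to payments $p_i(b)\ge0$. Bidder $i$'s utility is $\langle v_i,g_i(b)\rangle-p_i(b)$. Her *ex-post regret* at $v$ is the most she can gain by changing her own bids when the others bid $v_{-i}$. A mechanism is DSIC if regret is always zero. It is individually rational (IR) if truthful utility is never negative.

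Write $rev$ for expected revenue under truthful bids and $rgt$ for the expected sum of all bidders' regrets. Any randomness used to set up our mechanisms is public: regret is computed for a bidder who has seen it. Let $\mathrm{OPT}$ be the supremum of $rev$ over mechanisms that are DSIC and IR on the support of the prior.

**Definition 2.1 (Bounded auction).** For $d\ge1$, an auction is *$d$-bounded* if $v_{ij}\in[0,1]$ and $\sum_j\mathbb E v_{ij}\le d$ for every $i$. Its *effective number of items* is
$$\mu=\sum_j\min\Big\{1,\sum_i\mathbb P(v_{ij}>0)\Big\}\le m .$$

With values in $[0,1]$, this includes every auction with at most $d$ items. It also includes arbitrarily large markets in which each bidder wants at most $d$ items on average, even if the seller does not know which ones. An item may have any number of interested bidders. The normalization in the sample complexity theorem of Duan et al. implies $1$-boundedness. For us the bound is a real assumption, since we measure errors per item.

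### 2.2 Size-Independent Networks

For an integer $K$, let $\gamma=1/K$ and $\Gamma=\{0,\gamma,\dots,1\}$. Write $\lfloor v\rfloor$ for $v$ rounded down to $\Gamma$. The seller interprets contexts through an estimate of the conditional distributions.

**Definition 2.2 (Accurate model).** A *$(K,\rho)$-accurate model* $\widehat{\mathbb P}$ gives each $\lfloor v_{ij}\rfloor$ a distribution on $\Gamma$ whose probabilities are within a factor $e^{\pm\rho}$ of the true ones.

An *interaction layer* holds one feature vector per bidder–item pair. It applies multi-head softmax self-attention within each row and within each column. It then feeds the results and the pair's own features to a ReLU network shared by all pairs. This is the layer of $\mathtt{CITransNet}$, with an explicit residual connection and without the global average.

A *network* consists of the fixed input layer of Section 3.2, a stack of interaction layers, and a shared ReLU network that reads $g_{ij}$ and $p_i$ from the features of pair $(i,j)$.

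### 2.3 Approximation Guarantee

**Theorem 2.3.** *For all $\epsilon\in(0,1)$ and $d\ge1$, there are $K$, $\rho>0$ and one network with $\mathrm{poly}(d/\epsilon)$ interaction layers such that the following holds. For all $n$ and $m$, every $d$-bounded auction and every $(K,\rho)$-accurate model, the network is an IR mechanism with*
$$rev\ge \mathrm{OPT}-\epsilon\mu\qquad\text{and}\qquad rgt\le\epsilon\mu .$$
*Its outcome can be computed from the model and the bids with $O_{\epsilon,d}(nm)$ arithmetic and sampling operations.*

The proof is in Appendix B. The guarantee becomes multiplicative when positive values are bounded below.

**Corollary 2.4.** *If all positive values are at least $1/H$, then one network, depending only on $\epsilon,d,H$, has $rev\ge(1-\epsilon)\mathrm{OPT}$ and $rgt\le\epsilon\,\mathrm{OPT}$.*

*Proof.* Posting the price $1/H$ on every item earns at least $(1-1/e)\mu/H$. Apply Theorem 2.3 with $\epsilon/(2H)$. ∎

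## 3 Model Architecture

### 3.1 Overview

The input layer turns the auction into a sparse labelled graph. The interaction layers optimize a table that lists an outcome for every bid profile. The table is exponentially large, but each entry can be evaluated locally. The output layer audits the reports and enforces feasibility. This section defines the function computed, and Appendix A supplies the weights.

Let $\delta=\epsilon/C_0$ for a large absolute constant $C_0$, and put
$$\Lambda=\delta^{-1},\quad k=\lceil d^2\delta^{-10}\rceil,\quad K=\lceil k\delta^{-8}\rceil,\quad \Delta=4dK\delta^{-8},\quad \sigma=\frac{\delta}{\Lambda k\Delta^2}. \tag{1}$$
From these define
$$R'=\Big\lceil \frac{Ke^{K\Delta}}{\sigma}\Big\rceil,\quad \beta=\frac{\ln R'}{\sigma},\quad A=\frac{(1+\Lambda)k}{\sigma^3},\quad \eta=\frac{\sigma}{5\Lambda\beta k^2+A(1+\Delta)},\quad T=\Big\lceil\frac1{\sigma\eta}\Big\rceil . \tag{2}$$
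Then $r=2T+5$ is $\mathrm{poly}(d/\epsilon)$. Three further constants $R$, $C$ and $\rho\le\ln2$ are chosen in Appendix B and depend only on $\epsilon$ and $d$.

### 3.2 Input Layer

Before bidding, we use row and column sums of the model to classify bidders and items.

- The *floor* $f_j$ is the largest positive $f\in\Gamma$ with $\sum_i\widehat{\mathbb P}(v_{ij}\ge f)\ge\delta^{-2}$. It is $0$ if there is none.
- Bidder $i$ is *heavy* if $\sum_j\widehat{\mathbb P}(v_{ij}\ge f_j+\gamma)\ge\delta^4$, and *light* otherwise.
- Item $j$ is *closed* if $\sum_{i\text{ heavy}}\widehat{\mathbb P}(v_{ij}\ge\gamma)>dK\delta^{-8}$.

Each bidder is independently *reserved* with probability $\delta$. Reserved bidders will buy leftovers at the floor. If $f_j>0$, each pair $(i,j)$ is independently *invited* with probability $\delta^{-2}/\sum_{i'}\widehat{\mathbb P}(v_{i'j}\ge f_j)$. An invited pair is a *taker* if $i$ is reserved and $b_{ij}\ge f_j$.

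The *reduced bid* $a_{ij}$ is $0$ if $i$ is reserved or $j$ is closed. Otherwise
$$a_{ij}=\begin{cases}\lfloor b_{ij}\rfloor,& i\text{ heavy},\\ (\lfloor b_{ij}\rfloor-f_j-\gamma)^+,& i\text{ light}.\end{cases}$$
The *cost* $c_{ij}$ is $f_j$ for heavy bidders and $0$ for light bidders.

Let $L=2TR+R'$. For each pair and each $\ell\le L$, draw two independent samples. The sample $w^\ell_{ij}$ follows the model's law of the truthful reduced bid. The sample $\bar w^\ell_{ij}$ follows that law conditioned on being positive, and equals $\gamma$ if the condition has probability zero. For a set $S$ of items, let $w_i^\ell[S]$ be the row equal to $\bar w^\ell_i$ on $S$ and to $w_i^\ell$ elsewhere. It is a random report conditioned to cover $S$. Each pair also receives an independent uniform *tag* in $\{1,\dots,C\}$.

The *label* of a pair consists of $a_{ij}$, $f_j$, the classes of $i$, whether the pair is a taker, its samples and its tag. Labels range over a fixed finite set. The input features are:

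- the one-hot label;
- names for $i$ and $j$, where bidders and items have distinct names in $\{1,\dots,N\}$ and $N=n+m$;
- the scalars $\tau=\tau_0\ln N$ and $\tau N$, for a constant $\tau_0$.

A pair is an *edge* if $a_{ij}>0$, if it is a taker, or if some $w^\ell_{ij}>0$. The *$s$-ball* of a bidder is the labelled graph of edges that have an endpoint at distance less than $s$ from her.

### 3.3 Interaction Layers

For a row $h\in\Gamma^m$ with support $S(h)$, the allowed outcomes are
$$O(h)=\big\{(g,p):g\in[0,1]^m,\ \operatorname{supp}g\subseteq S(h),\ \|g\|_1\le k,\ 0\le p\le\langle h,g\rangle\big\}.$$
A *table* $\theta$ lists $(g_i(a),p_i(a))\in O(a_i)$ for all $i$ and all $a\in\Gamma^{n\times m}$. Its *overflow* on item $j$ is $o_j(a)=(\sum_ig_{ij}(a)-1)^+$. The table is *feasible* if all overflows vanish.

Suppressing $a_{-i}$, write
$$u_i(h\to h')=\langle h,g_i(h')\rangle-p_i(h'),\qquad \operatorname{gain}_i(h,h')=u_i(h\to h')-u_i(h\to h).$$
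Gains lie in $[-2k,k]$. For a function $\varphi$ on rows, define
$$\mathcal T_h[\varphi]=\sum_{\emptyset\ne S\subseteq S(h)}\mathbb E\,\varphi(w_i[S]),\qquad Z_i(h)=1+\mathcal T_h\big[e^{\beta\operatorname{gain}_i(h,\cdot)}\big],$$
where $w_i[S]$ is a fresh sample. The quantity $\beta^{-1}\ln Z_i$ is a smoothed regret against random misreports. We maximize the concave function
$$F(\theta)=\mathbb E\Big[\sum_i\Big(p_i-\langle c_i,g_i\rangle-\frac\Lambda\beta\ln Z_i(a_i)\Big)-A\sum_jo_j^2\Big].$$
When the model is exact, its gradient at entry $(i,a)$, per unit of probability, is
$$G_i(a)=\big(-c_i-2A\,o(a),\,1\big)+\Lambda\Big(1-\frac1{Z_i(a_i)}\Big)(a_i,-1)-\Lambda\,\mathcal T_{a_i}\Big[h\mapsto\frac{e^{\beta\operatorname{gain}_i(h,a_i)}}{Z_i(h)}(h,-1)\Big]. \tag{3}$$
Only the coordinates in $S(a_i)$ and the payment coordinate are used.

Start with the zero table $\theta^0$. Step $t=0,\dots,T-1$ uses two new batches of $R$ sample indices. Form $\widehat G$ from (3) at $\theta^t$, replacing the expectations inside each $Z_i$ by averages over the first batch and the outer expectations by averages over the second. Let $\psi^t_i(a)$ be the maximizer of $\langle\widehat G_i(a),\cdot\rangle$ over $O(a_i)$ that has least Euclidean norm. Set
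$$\theta^{t+1}=(1-\eta)\theta^t+\eta\psi^t .$$

### 3.4 Output Layer

All quantities now refer to $\theta^T$, and $\ell$ ranges over the last $R'$ sample indices.

1. **Audit.** Reject the report $a_i$ if some nonzero $h\in\Gamma^m$ with $S(h)\subseteq S(a_i)$ satisfies
$$u_i(h\to a_i)>\max_\ell u_i\big(h\to w^\ell_i[S(h)]\big).$$
2. **Scaling.** Let $\lambda_i=0$ if $a_i$ is rejected or if $o_j(a)>\sigma$ for some $j\in S(a_i)$. Otherwise let $\lambda_i=1/(1+\sigma)$. The *reduced outcome* of $i$ is $\lambda_i(g_i,p_i)$.
3. **Prices.** Every bidder receives her reduced outcome. A light bidder also pays $f_j+\gamma$ per unit of item $j$. The remainder of item $j$ is divided equally among its takers, if any, at price $f_j$ per unit.
4. **Clashes.** Bidder $i$ has a *clash* if some vertex at distance less than $r$ from her has two edges with the same tag. Her allocation and payment are then cancelled.

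The result is feasible for all bids and all random choices. It is also IR, because $p_i\le\langle a_i,g_i\rangle$, a light bidder only receives items with $b_{ij}\ge a_{ij}+f_j+\gamma$, and takers have $b_{ij}\ge f_j$.

**Remark 3.1 (Permutation-equivariance).** The outcome does not depend on the names. Permuting the labels permutes the outcome, so the mechanism is permutation-equivariant in distribution over bids and contexts.

**Remark 3.2 (A change is necessary).** With fixed weights and bounded context embeddings, the features of the original $\mathtt{CITransNet}$ are bounded independently of the size, since attention and averaging take convex combinations. Its output softmax then gives $g_{ij}=O(1/n)$, so its revenue on $d$-bounded auctions is $O(d)$. Yet $\mathrm{OPT}=n$ when bidder $i$ values item $i$ at $1$ and all other items at $0$.

## 4 Out-of-Setting Generalization

**Learning from Small Auctions.** Since $\rho$ does not depend on $n$ or $m$, one estimate of the conditional distributions serves all sizes.

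**Corollary 4.1.** *Let the context sets be finite, and suppose that we observe i.i.d. triples $(x,y,v)$ from auctions with one bidder and one item. Assume that every pair of contexts can occur, and that every possible triple $(x,y,\lfloor v\rfloor)$ has probability at least $\pi$. After $O\big(\rho^{-2}\pi^{-1}\ln\frac2{\pi\xi}\big)$ observations, with probability at least $1-\xi$, the empirical model gives the guarantees of Theorem 2.3 simultaneously for all $d$-bounded auctions with these contexts.*

*Proof.* There are at most $1/\pi$ possible triples. By the Chernoff and union bounds, all their frequencies are accurate within $e^{\pm\rho/2}$. The conditional frequencies are then accurate within $e^{\pm\rho}$. ∎

**Exact Truthfulness from Past Auctions.** If the seller knows which pairs are eligible and each bidder and item has few of them, neither a model nor regret is needed.

**Theorem 4.2.** *Fix $\epsilon\in(0,1)$ and positive integers $\Delta,K$. There are constants $L_0,r_0$ and one auction with the following properties. Let $E$ be any known bipartite graph of maximum degree at most $\Delta$. Let values be independent, in $\{1/K,\dots,1\}$ on $E$ and zero elsewhere, and let bids have the same domain.*

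*The auction receives $L_0$ independent past value matrices and no other information about the prior. It is DSIC and IR for every realization of these matrices and of its public randomness. Its expected revenue is at least $(1-\epsilon)\mathrm{OPT}$. Each bidder's outcome depends only on her $r_0$-ball in $E$, and is computed by a fixed stack of interaction layers.*

The proof is in Appendix C.

## 5 Conclusion

Row and column attention with a fixed number of parameters can express nearly optimal auctions for all $d$-bounded product priors at all sizes. Three questions are not settled here. The first is whether a width small enough to train suffices. The second is whether exact DSIC is compatible with bounded radius beyond Theorem 4.2. The third concerns markets in which some bidders' total values grow with the market, for which our network would have to grow as well.

## A Transformer Architecture

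Call a quantity attached to a bidder *$s$-local* if it is a function of her $s$-ball that commutes with renaming vertices. The function must be the same for all sizes and all priors.

**Lemma A.1.** *The entries of $\theta^t$ are $(2t+1)$-local. The outcomes after step 3 of Section 3.4 are $r$-local.*

*Proof.* We use induction on $t$, for all profiles at once. The case $t=0$ is clear. The estimate $\widehat G_i(a)$ reads the labels at $i$ and two kinds of entries.

The first kind is $\theta^t_{i'}(a)$, for bidders $i'$ who share a positively bid item with $i$. They are within distance $2$ of $i$.

The second kind is $\theta^t_i(h,a_{-i})$, where $h$ arises from $a_i$ by at most two substitutions $h'\mapsto w_i^\ell[S]$ with $S\subseteq S(h')$. Such an $h$ is supported on edges at $i$ and can be read from their labels. Hence the graph of $(h,a_{-i})$ is a subgraph of the graph of $a$, with known changes of labels at $i$.

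So the radius grows by at most $2$. The least-norm maximizer is unique and therefore commutes with renaming. The audit reads only entries of the second kind. Steps 2 and 3 each add $2$ to the radius. ∎

**Lemma A.2.** *Consider any $r$-local rule with finitely many labels, followed by cancellation at clashes. A fixed network with $r$ interaction layers computes it exactly at all sizes.*

*Proof.* Fix a tag. Let $\chi_{ij}\in\{0,1\}$ indicate that $(i,j)$ is an edge with this tag. This is a linear function of the one-hot label. Consider two row heads with query $(\tau N,\tau)$ and keys $(\chi_{ij},\pm\operatorname{name}(j))$.

If such edges exist, the two heads put their largest logits on those of greatest and least name. In all cases the largest logit exceeds the others by at least $\tau$. Each head thus copies registers of magnitude at most $2N$ from one pair, with error at most $4N^2e^{-\tau}\le2^{4-\tau_0}$ for $\tau_0\ge2$. Column heads are symmetric.

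Each pair stores a list for each of its two endpoints, initially empty. In one layer, the list of a vertex becomes the concatenation, over all tags and both signs, of the selected pair's label, names and list for its other endpoint. The lists have bounded length. Queries and keys use only input features, which the residual connection keeps exact. Errors therefore add over layers, and a constant $\tau_0$ keeps them below $1/10$.

After $r$ layers, ignore each record that is not an edge with the requested tag, together with its sublist. If $i$ has no clash, her list contains exactly the edges of her $r$-ball. If she has a clash, it is visible at a nearest offending vertex, where two heads select different edges with the same tag.

A fixed ReLU network recovers the labels and tests names for equality, exactly, since names are integers known to within $1/10$. These boundedly many bits determine whether there is a clash and, if not, the ball and the position of $j$ in it. A lookup table, again a ReLU network, outputs $g_{ij}$ and $p_i$. ∎

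The running time in Theorem 2.3 follows without using attention. Labels and adjacency lists take $O_{\epsilon,d}(nm)$ operations. Reading at most $C+1$ edges at each vertex either reveals a clash or explores the ball, so each bidder's outcome then takes constant time.

## B Proof of Theorem 2.3

We first analyze the optimization and the audit on reduced bids. We then show that the input layer loses little.

### B.1 Basic Definitions

A *reduced market* has independent values $a_{ij}\in\Gamma$ and costs $c_{ij}\in\Gamma$, such that every row sum and column sum of $q_{ij}=\mathbb P(a_{ij}>0)$ is at most $\Delta$. Put $Q=\sum_{ij}q_{ij}$ and $\deg_j=|\{i:a_{ij}>0\}|$. Then
$$\sum_i\mathbb P(a_i\neq0)\le Q,\qquad \sum_j\mathbb E\deg_j^2\le(1+\Delta)Q. \tag{4}$$

Lemmas B.1–B.3 hold for every reduced market, all $K,k,\Lambda,\Delta\ge1$ and all $0<\sigma\le1/\Lambda$, with the parameters (2). They assume that samples follow the true laws. In that case $w_i[S]$ has the law of $a_i$ conditioned on $S\subseteq S(a_i)$, an event of probability $\nu_i(S)=\prod_{j\in S}q_{ij}$.

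The benchmark is
$$J^*=\max_{\theta\text{ feasible}}\ \mathbb E\sum_i\Big[p_i-\langle c_i,g_i\rangle-\Lambda\max_h\operatorname{gain}_i(a_i,h)\Big]\ \ge0 .$$

For the table $\theta^T$, write $u_i=u_i(a_i\to a_i)$. With $\ell$ ranging over the audit samples, define
$$V_i=\max\Big\{0,\ \max_{\emptyset\ne S\subseteq S(a_i),\ \ell}u_i\big(a_i\to w_i^\ell[S]\big)\Big\},\qquad Y_i=\lambda_i\big(p_i-\langle c_i,g_i\rangle\big)-\Lambda\big(V_i-\lambda_iu_i\big).$$
As in Lemma A.1, $Y_i$ is $r$-local. It vanishes if $a_i=0$, and $|Y_i|\le2\Lambda k$.

### B.2 Important Lemmas

**Lemma B.1 (Audit).**

*(a) Whatever she reports, a bidder with row $a_i$ gets utility at most $V_i$ from her reduced outcome.*

*(b) The expected number of rejected truthful reports is at most $\sigma Q$.*

*(c) $\mathbb E[V_i-u_i\mid\theta^T,a]\le\sigma\mathbf 1\{a_i\ne0\}+\beta^{-1}\ln Z_i(a_i)$.*

*Proof.* (a) A rejected report yields $0$. Let $h'$ be an accepted report, and let $h$ be $a_i$ with the coordinates outside $S(h')$ set to zero. The report only receives items in $S(h')$, so $u_i(a_i\to h')=u_i(h\to h')$. If $h=0$, this is at most $0$. Otherwise acceptance and $h\le a_i$ give
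$$u_i(h\to h')\le\max_\ell u_i\big(h\to w_i^\ell[S(h)]\big)\le\max_\ell u_i\big(a_i\to w_i^\ell[S(h)]\big)\le V_i .$$
Scaling by a factor in $[0,1]$ preserves the bound.

(b) Fix $\theta^T$, $a_{-i}$ and $h\neq0$. The table is independent of $a$ and of the audit samples. Given $S(h)\subseteq S(a_i)$, the row $a_i$ and the $R'$ rows $w_i^\ell[S(h)]$ are therefore i.i.d. So $a_i$ is strictly the best of them for $h$ with probability at most $1/(R'+1)$. A union bound finishes the proof, because
$$\sum_{h\ne0}\nu_i(S(h))=\prod_j(1+Kq_{ij})-1\le Ke^{K\Delta}\sum_jq_{ij}.$$

(c) The case $a_i=0$ is trivial. Otherwise, since $u_i\ge0$,
$$e^{\beta(V_i-u_i)}\le1+\sum_{S,\ell}e^{\beta\operatorname{gain}_i(a_i,w_i^\ell[S])}.$$
The right side has conditional expectation at most $R'Z_i(a_i)$. Apply Jensen's inequality and $\ln R'=\beta\sigma$. ∎

**Lemma B.2 (Optimization).** *If $R$ is large enough in terms of $K,k,\Lambda,\Delta,\sigma$, then $\mathbb EF(\theta^T)\ge J^*-(4+\Lambda)\sigma Q$.*

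*Proof.* *Gradient.* For every function $\varphi$ of two rows,
$$\mathbb E\,\mathcal T_{a_i}[\varphi(a_i,\cdot)]=\sum_{S\neq\emptyset}\nu_i(S)\,\mathbb E\,\varphi\big(w_i[S],w_i'[S]\big)=\mathbb E\,\mathcal T_{a_i}[\varphi(\cdot,a_i)], \tag{5}$$
where $w_i[S]$ and $w'_i[S]$ are independent. Consider a direction $\dot\theta$, and let $\dot u_i$ be the corresponding change in utilities. The derivative of $\beta^{-1}\ln Z_i(a_i)$ is
$$\frac{\mathcal T_{a_i}\big[e^{\beta\operatorname{gain}_i(a_i,\cdot)}\,\dot u_i(a_i\to\cdot)\big]}{Z_i(a_i)}-\Big(1-\frac1{Z_i(a_i)}\Big)\dot u_i(a_i\to a_i).$$
Applying (5) to the first term shows that the derivative of $F$ is $\langle G,\dot\theta\rangle:=\mathbb E_a\sum_i\langle G_i(a),\dot\theta_i(a)\rangle$, with $G$ as in (3).

*Curvature.* Along the segment between two tables, each gain changes by at most $3k$. The second derivative of $\beta^{-1}\ln Z_i$ is $\beta$ times a variance of these changes. It is thus at most $9\beta k^2$, and it is zero if $a_i=0$. The derivative of $o_j^2$ is Lipschitz with constant $2\deg_j^2$. By (4) and the choice of $\eta$,
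$$F\big(\theta+\eta(\theta'-\theta)\big)\ge F(\theta)+\eta\langle G,\theta'-\theta\rangle-\eta\sigma Q. \tag{6}$$

*Sampling error.* Fix $\theta^t$ and a profile of positive probability, and let $s=|S(a_i)|\geq 1$. The empirical version of $Z_i$ satisfies
$$\mathbb E|\widehat Z_i(h)-Z_i(h)|\le2^{|S(h)|}e^{\beta k}/\sqrt R .$$
The same bound holds for the reciprocals, since both quantities are at least $1$. Each used coordinate of $\widehat G_i(a)-G_i(a)$ has three sources of error.

- The middle term of (3) contributes at most $\Lambda2^se^{\beta k}/\sqrt R$ in expectation.
- Given the first batch, averaging over the second contributes at most the same amount.
- Replacing $Z_i$ by $\widehat Z_i$ in the last term contributes at most $\Lambda3^se^{2\beta k+\Delta}/\sqrt R$, because $\mathbb E\,2^{|S(w_i[S])|}\le2^{|S|}e^\Delta$.

There are $s+1$ used coordinates, and $(s+1)3^s\le2(6^s-1)$. Moreover $\sum_i\mathbb E(6^{|S(a_i)|}-1)\le5e^{5\Delta}Q$. So for large $R$, independently of the market,
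$$3k\,\mathbb E\sum_i\|\widehat G_i(a)-G_i(a)\|_\infty\le\sigma Q. \tag{7}$$

*Convergence.* Let $\theta^*$ attain $J^*$, and put $\Phi_t=F(\theta^*)-\mathbb EF(\theta^t)$. The set $O(a_i)$ has $\ell_1$-diameter at most $3k$. Hence (7), the choice of $\psi^t$ and concavity give
$$\mathbb E\langle G,\psi^t-\theta^t\rangle\ge\mathbb E\langle G,\theta^*-\theta^t\rangle-\sigma Q\ge\Phi_t-\sigma Q.$$
By (6), $\Phi_{t+1}\le(1-\eta)\Phi_t+2\eta\sigma Q$.

For every table, $0\le\ln Z_i(a_i)\le|S(a_i)|+\beta\max_h\operatorname{gain}_i(a_i,h)$. Since $\beta\ge1/\sigma$, this yields $J^*-\Lambda\sigma Q\le F(\theta^*)\le Q$ and $F(\theta^0)\ge-Q$. So $\Phi_0\le2Q$. As $(1-\eta)^T\le\sigma$, we obtain $\Phi_T\le4\sigma Q$. ∎

**Lemma B.3 (Reduced outcomes).** *With $R$ as in Lemma B.2, $\mathbb E\sum_iY_i\ge J^*-14\Lambda k\Delta\sigma Q$.*

*Proof.* Since $p_i\le k$ and $u_i\le k$,
$$Y_i\ge p_i-\langle c_i,g_i\rangle-\Lambda(V_i-u_i)-(1+\Lambda)k(1-\lambda_i)\mathbf 1\{a_i\ne0\}.$$
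The number of bidders excluded for overflow is at most
$$\sum_j\deg_j\mathbf 1\{o_j>\sigma\}\le\sum_j\big(\sigma\deg_j^2+\sigma^{-3}o_j^2\big).$$
Together with Lemma B.1(b) and (4), this gives
$$\mathbb E\sum_{i:a_i\ne0}(1-\lambda_i)\le(3+\Delta)\sigma Q+\sigma^{-3}\,\mathbb E\sum_jo_j^2 .$$
By Lemma B.1(c) and the definition of $A$,
$$\mathbb E\sum_iY_i\ge\mathbb EF(\theta^T)-\big(\Lambda+(1+\Lambda)k(3+\Delta)\big)\sigma Q .$$
Now apply Lemma B.2. ∎

We return to a $d$-bounded auction and the parameters (1). For the rest of this appendix, $O(\cdot)$ hides only absolute constants.

Let $s_i=\sum_j\mathbb P(v_{ij}\ge f_j+\gamma)$. Model and true probabilities differ by a factor of at most $2$, and $\sum_j\mathbb P(v_{ij}\ge\gamma)\le dK$. The definitions in Section 3.2 therefore give, in turn,
$$\sum_is_i\le2\delta^{-2}\mu,\qquad \#\text{heavy}\le4\delta^{-6}\mu,\qquad \sum_{i\text{ light}}s_i^2\le4\delta^2\mu,\qquad \#\text{closed}\le8\delta^2\mu. \tag{8}$$

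For every set of reserved bidders, the truthful reduced bids form a reduced market. Its row sums are at most $dK$, and its column sums are at most $2dK\delta^{-8}+2\delta^{-2}\le\Delta$. Thus $Q\le\Delta\mu$. We also use that the expected number of items with some positive value is at most $\mu$.

**Lemma B.4 (Input layer).** *Averaged over the set of reserved bidders, $\mathbb EJ^*\ge\mathrm{OPT}-\sum_jf_j-O(\delta)\mu$.*

*Proof.* Fix a DSIC and IR mechanism $(g^*,p^*)$, and let $\pi_i=\mathbb E[p_i^*-\langle f,g_i^*\rangle]$. Fix the reserved set.

For each pair and each reduced value $\alpha$ of positive probability, independently draw $z_{ij}(\alpha)$ from the law of $v_{ij}$ given $a_{ij}=\alpha$. Put $\tilde v_{ij}=z_{ij}(a_{ij})$. Then $(\tilde v,a)$ has the law of $(v,a)$. Below, $g^*$ and $p^*$ are evaluated at $\tilde v$, and $U_i=\langle\tilde v_i,g_i^*\rangle-p_i^*$.

For each $z$ we define a table with $g\le g^*$, which is therefore feasible. It is zero at profiles of probability zero. We bound the contribution of each unreserved bidder to the objective defining $J^*$, averaged over $z$.

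*Heavy bidders.* Let $g_i$ be $g_i^*$ restricted to $S(a_i)$. If this vector has $\ell_1$-norm above $k$, replace it by zero. Charge $p_i=(\langle a_i,g_i\rangle-U_i)^+$.

Let $W_i=\langle\tilde v_i,g_i^*\rangle-\langle a_i,g_i\rangle\ge0$ be the lost welfare. Then $p_i\ge p_i^*-W_i$. Her truthful utility is $\min\{\langle a_i,g_i\rangle,U_i\}\ge U_i-W_i$.

Consider a report $a_i'$ with a nonzero outcome, and mark the corresponding quantities with primes. For $j\notin S(a'_i)$ we have $\tilde v_{ij}\ge\tilde v'_{ij}$: either both equal $z_{ij}(0)$, or $\tilde v_{ij}\ge\gamma>\tilde v'_{ij}$. For $j\in S(a_i')$ we have $\tilde v_{ij}-\tilde v'_{ij}\ge a_{ij}-a'_{ij}-\gamma$. By DSIC,
$$U_i\ge U_i'+\langle\tilde v_i-\tilde v_i',g_i^{*\prime}\rangle\ge U_i'+\langle a_i-a_i',g_i'\rangle-\gamma k\ge u_i(a_i\to a_i')-\gamma k .$$
Her regret is thus at most $W_i+\gamma k$. She contributes at least $\pi_i-e_i$, where $e_i=(1+\Lambda)\mathbb EW_i+\Lambda\gamma k$.

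The number $e_i$ does not depend on which other bidders are reserved, so we may sum it as if none were. In $\sum_i\mathbb EW_i$, rounding accounts for at most $\gamma\mu$ and closed items for at most $8\delta^2\mu$. The expected number of allocations replaced by zero is at most $\mu/k$. Also $\mathbb E(\sum_jv_{ij})^2\le2d^2$ by independence. By Cauchy–Schwarz, those replacements account for at most
$$\sqrt{2d^2\cdot4\delta^{-6}\mu\cdot\mu/k}\le3\delta^2\mu.$$
Since $\gamma k\le\delta^8$, we get $\sum_{i\text{ heavy}}e_i=O(\delta)\mu$.

*Light bidders.* Let $N_i=|S(a_i)|$. Give the bidder nothing unless $N_i=1$.

Fix $a_{-i}$ and an item $j$. Let $\alpha_1<\alpha_2<\cdots$ be the possible values of $a_{ij}$ in rows with support $\{j\}$. Let $g_{(l)}$ be the corresponding values of $g^*_{ij}$, with $g_{(0)}=0$. These are nondecreasing by DSIC, since only $\tilde v_{ij}$ varies and it increases with $l$. At $\alpha_l$, allocate $g_{(l)}$ of item $j$ and charge the threshold price
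$$p_i=\sum_{l'\le l}\alpha_{l'}\big(g_{(l')}-g_{(l'-1)}\big).$$
Her regret is zero if $N_i\le1$, and at most $1$ otherwise. Summing the adjacent DSIC constraints of $(g^*,p^*)$ and using IR gives
$$U_i\ge\sum_{l'\le l}\big(g_{(l')}-g_{(l'-1)}\big)\big(z_{ij}(\alpha_l)-z_{ij}(\alpha_{l'})\big)\ge\alpha_lg_{(l)}-p_i-\gamma .$$

Now let $W_i=\sum_jg^*_{ij}(\tilde v_{ij}-f_j-a_{ij})^+$. Then
$$p_i^*-\langle f,g_i^*\rangle\le\langle a_i,g_i^*\rangle-U_i+W_i .$$
The right side is at most $W_i$ if $N_i=0$, at most $p_i+\gamma+W_i$ if $N_i=1$, and at most $N_i+W_i$ otherwise. We have $\mathbb EN_i\le s_i$ and $\mathbb EN_i(N_i-1)\le s_i^2$. So she contributes at least $\pi_i-e_i$, where
$$e_i=\mathbb EW_i+\gamma s_i+(1+\Lambda)s_i^2 .$$
On items that are not closed, $\tilde v_{ij}-f_j-a_{ij}<2\gamma$. Hence $\sum_i\mathbb EW_i\le2\gamma\mu+8\delta^2\mu$, and (8) gives $\sum_{i\text{ light}}e_i=O(\delta)\mu$.

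*Summation.* Each bidder is unreserved with probability $1-\delta$, so $\mathbb EJ^*\ge(1-\delta)\sum_i\pi_i-\sum_ie_i$. Finally, $\sum_i\pi_i$ is at most $\mu$, and it is at least the revenue of $(g^*,p^*)$ minus $\sum_jf_j$. Take the supremum over $(g^*,p^*)$. ∎

**Lemma B.5 (Model error and clashes).** *There are $\rho$ and $C$, depending only on $\epsilon$ and $d$, with the following properties. Sampling from the model instead of the true laws changes $\mathbb E\sum_iY_i$ by $O(\delta)\mu$. Cancellation at clashes lowers $rev$ and raises $rgt$ by at most $O(\delta)\mu$.*

*Proof.* Fix the reserved set. Call a pair *live* if $a_{ij}>0$ or it is a taker. The expected number of live pairs is at most $2\Delta\mu$.

Couple each model sample optimally and independently with a true sample. The two versions of $w^\ell_{ij}$ differ with probability $O(\rho)q_{ij}$. Those of $\bar w^\ell_{ij}$ differ with probability $O(\rho)$. In the union of the two graphs, pairs are edges independently, and all expected degrees are at most $\Delta'=(3L+2)\Delta$. Given that a pair is an edge of the union, or that it is live, its two labels differ with probability $O(\rho L)$.

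Condition on $(i,j)$ being live. By independence, the expected number of walks from $i$ that have length between $1$ and $r$ and repeat no edge is at most $M=r(\Delta'+1)^r$. Every edge of either $r$-ball ends such a walk. So the two balls differ with probability $O(\rho LM)$. By Markov's inequality and a union bound over pairs of edges, a clash has probability at most $\xi+(M/\xi)^2/C$, for any $\xi>0$. Choose $\xi$, then $C$ and $\rho$, so that both probabilities are at most $\delta/(\Lambda k\Delta)$.

The first claim follows because $Y_i$ is $r$-local, is bounded by $2\Lambda k$, and vanishes unless $i$ has a live pair.

For the second claim, a truthful bidder's payment and utility are each at most her number of live pairs. Cancelling a misreport gives utility zero, so by IR it does not raise her best attainable utility. Thus both the lost revenue and the added regret are at most the expected number of live pairs whose bidder has a clash. ∎

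### B.3 Proof of Theorem 2.3

Feasibility and IR were checked in Section 3.4. Appendix A gives the network and the running time. It remains to bound revenue and regret.

Under the actual sampling procedure, put
$$P=\mathbb E\sum_i\lambda_i\big(p_i-\langle c_i,g_i\rangle\big),\qquad B=\mathbb E\sum_i(V_i-\lambda_iu_i).$$
By Lemma B.1(a), $B$ is nonnegative and bounds the total expected regret of the reduced outcomes. Lemmas B.3 and B.5, with $Q\le\Delta\mu$ and (1), give
$$P-\Lambda B\ge\mathbb EJ^*-O(\delta)\mu .$$
Since $J^*\ge0$ and $P\le\mu$, we get $B=O(\delta)\mu$. By Lemma B.4, we also get $P\ge\mathrm{OPT}-\sum_jf_j-O(\delta)\mu$.

*Revenue.* Before cancellations, the seller collects the profit counted in $P$ plus at least $f_j$ for every unit of item $j$ sold. An item with a taker is sold in full. There are at most $\mu$ items with $f_j>0$. For each of them, the bidders are takers independently, with expected count at least $1/(2\delta)$. So it has no taker with probability at most $e^{-1/(2\delta)}\le2\delta$. With Lemma B.5,
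$$rev\ge P+\sum_jf_j-O(\delta)\mu\ge\mathrm{OPT}-O(\delta)\mu .$$

*Regret.* Consider the mechanism before cancellations.

- A reserved bidder is offered shares that do not depend on her bids, at fixed unit prices. Her regret is zero.
- An unreserved heavy bidder receives at most $k$ units and no closed item. Her true value exceeds her reduced value by between $0$ and $\gamma$ per unit. Her regret thus exceeds her reduced regret by at most $\gamma k$.
- An unreserved light bidder has net value $v_{ij}-f_j-\gamma$ for an item that is not closed. This is at most $a_{ij}+\gamma\mathbf 1\{v_{ij}\ge f_j+\gamma\}$, and it is at least $a_{ij}$ when $a_{ij}>0$. Her expected regret thus exceeds her expected reduced regret by at most $\gamma s_i$.

By (8) and Lemma B.5,
$$rgt\le B+\gamma k\cdot\#\text{heavy}+\gamma\sum_is_i+O(\delta)\mu=O(\delta)\mu .$$
Taking $C_0$ large enough completes the proof. ∎

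## C Proof of Theorem 4.2

Let $\delta\le1/14$ be chosen below. Mark each edge independently with probability $\delta$, and replace the value of each marked edge by a uniform element of $\{1/K,\dots,1\}$. Write $a$ for the resulting profile. With zero costs, this is a reduced market with $Q=|E|$. Every admissible row has probability at least $(\delta/K)^\Delta$. Take $k=\Delta$.

*The benchmark survives.* Fix a DSIC and IR mechanism for $v$. Using independent seeds on the edges, we can recover a profile $\tilde v$ from $a$, edge by edge, so that $(\tilde v,a)$ has the law of $(v,a)$. Call bidder $i$ *changed* if $\tilde v_i\ne a_i$.

If another bidder who shares an item with $i$ is changed, give $i$ nothing. Otherwise let her choose, according to $a_i$, among the null outcome and the outcomes the mechanism offers her against $\tilde v_{-i}$, restricted to her edges. If she is unchanged, break ties in favor of the mechanism's own outcome. Inadmissible profiles receive null outcomes.

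Her menu does not depend on her report, so regret is zero. The table is feasible. If no bidder of an item is changed, each receives her original allocation or nothing. If one is changed, all its other bidders receive nothing. Each changed edge affects at most $\Delta^2$ bidders, and each of them paid at most $\Delta$. Therefore, for every $\Lambda$,
$$J^*\ge\mathrm{OPT}-\Delta^3\delta|E| .$$

*A local rule with very small regret.* Apply Lemma B.3 with $\sigma=\delta/(\Lambda\Delta^2)$. Since $q_{ij}\in\{0,1\}$, conditioning on positivity has no effect on $E$. All samples can therefore be obtained by perturbing $L_0=2L$ past value matrices. With $P$ and $B$ defined as in Appendix B.3, we have $P-\Lambda B\ge J^*-14\delta|E|$ and $P\le|E|$. So the reduced outcomes have revenue at least $J^*-14\delta|E|$ and total expected regret at most $2|E|/\Lambda$.

*Exact repair.* For each $i$ and $a_{-i}$, consider the list of her reduced outcomes over her at most $K^\Delta$ admissible rows. It lies in the compact polytope $\prod_hO(h)$, and only finitely many such polytopes occur. The truthful lists form a nonempty closed convex subset. By compactness there is $\xi=\xi(K,\Delta,\delta)>0$ such that every list with maximum regret at most $\xi$ is within Euclidean distance $\delta$ of a truthful list.

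Replace each such list by the nearest truthful list, and replace every other list by the null list. Then divide all outcomes by $1+\Delta\delta$. The result is DSIC and IR. It is feasible because the replacement raised each of an item's at most $\Delta$ allocations by at most $\delta$.

A discarded list had conditional expected regret at least $\xi(\delta/K)^\Delta$. The expected number of bidders whose lists are discarded is thus at most $2|E|/(\Lambda\xi(\delta/K)^\Delta)$. Since $\xi$ does not depend on $\Lambda$, we can choose $\Lambda$ to make this at most $\delta|E|$. The repair then costs $O(\Delta\delta)|E|$ in revenue.

*The auction.* Draw the marks and replacement values publicly, and apply them to the bids. Run the repaired rule, and give nothing to bidders with a marked edge. Every other bidder faces a truthful list that does not depend on her own bids, so the auction is DSIC and IR. Excluding marked bidders costs at most $\Delta\delta|E|$.

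The total loss is $O(\Delta^3\delta)|E|$. At least $|E|/\Delta$ items can be sold at price $1/K$, so $\mathrm{OPT}\ge|E|/(K\Delta)$. Taking $\delta$ to be a small constant multiple of $\epsilon/(K\Delta^4)$ gives the revenue guarantee.

Every step is local on $E$, with a radius $r_0$ depending only on $\epsilon,\Delta,K$. Use the bids, marks, replacement values and samples as labels, and use a proper edge coloring of $E$ with $\Delta$ colors as tags. There are no clashes, so Lemma A.2 gives a fixed network that computes the auction exactly. ∎
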